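# Proving Convergence of KL-Regularized Search without Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the equilibrium theorem of Jacob et al. (2022) for piKL-Hedge, an algorithm that regularizes each player toward an anchor policy. The theorem says that in a two-player zero-sum game, every limit point of the average policies is almost surely an approximate Nash equilibrium, with an error set by the regularization. Existing proofs first establish a quantitative regret or potential bound. We show that no such bound is needed. By the law of large numbers, the current policies approach the regularized best response to the average policies, and one convexity inequality then sends the equilibrium gap to zero. The proof gives the original error bound for every learning rate, and also yields last-iterate convergence.

## 1 Introduction

Search regularized toward a human imitation policy has produced strong, human-like agents in no-press Diplomacy (Jacob et al., 2022; Bakhtin et al., 2023). The central guarantee for the underlying algorithm, **piKL-Hedge**, is Theorem 2 of Jacob et al.: in two-player zero-sum games, the limiting average policies form an approximate Nash equilibrium of the unregularized game.

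The usual way to prove such a result is through regret. Jacob et al. identify the algorithm with follow-the-regularized-leader (FTRL), bound the distance between consecutive iterates in a local norm, and deduce logarithmic regret. They convert this into a high-probability bound on the equilibrium gap and apply the Borel–Cantelli lemma. Bakhtin et al. sharpen the regret bound and remove its restriction on the learning rate. A difficulty in both analyses is that the KL divergence has an unbounded gradient. In this paper, we give a proof that never differentiates the KL divergence and never compares two consecutive iterates.

In Section 3, we state the results and describe the two steps of the argument. **The complete proof is Appendix A.** Beyond elementary analysis, it uses only the variational formula for softmax and the strong law for bounded martingale differences.

The other appendices are supplements. Appendix B extends the theorem to zero regularization weights, which the original proof does not cover. Appendix C derives the finite-time guarantees of Jacob et al. by standard arguments.

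## 2 Preliminaries

Player $i$ has a finite **action set** $A_i$ and a **reward function** $u_i$, extended multilinearly to **policies** $\pi_i\in\Delta(A_i)$. We write $u_i(p,\pi_{-i})$ for the reward of playing $p$ against the other players' policies, and $H$ for Shannon entropy.

Each player also has an **anchor policy** $\tau_i$ and a **weight** $\lambda_i$. Define
$$
h_i(p):=\lambda_i D_{\mathrm{KL}}(p\,\|\,\tau_i)=-\lambda_i\langle\log\tau_i,p\rangle-\lambda_iH(p),
\qquad
\beta_i:=\max_{a\in A_i}\log\frac1{\tau_i(a)}.
$$
As in the original proof, we take $\lambda_i>0$, except in Appendix B. We take $\tau_i$ to have full support, since otherwise $\beta_i=\infty$ and the theorem is vacuous. The penalty $h_i$ is then continuous and convex on the closed simplex, and
$$
0\le h_i\le\lambda_i\beta_i. \tag{1}
$$
The **regularized game** has utilities $\mathcal U_i(p,\pi_{-i}):=u_i(p,\pi_{-i})-h_i(p)$. A profile is an **$\varepsilon$-Nash equilibrium** if no player can gain more than $\varepsilon$ by deviating alone.

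## 3 Zero-Sum Games: Convergence by Best-Response Tracking

In this section there are two players and $u_1+u_2=0$. Let $\Pi:=\Delta(A_1)\times\Delta(A_2)$.

### 3.1 Background

Fix a learning rate $\eta>0$. On iteration $t$ of piKL-Hedge, player $i$ samples an action $a_i^t$ from the policy
$$
\pi_i^t(a)\propto\exp\left\{\frac{Q_i^t(a)+\lambda_i\log\tau_i(a)}{\lambda_i+\kappa_t}\right\},
\qquad
Q_i^t(a):=\frac1t\sum_{s<t}u_i(a,a_{-i}^s),
\qquad
\kappa_t:=\frac1{t\eta}. \tag{2}
$$
This is Algorithm 1 of Jacob et al., with the numerator and denominator divided by $t\eta$. The **average profile** is $\bar\pi^t:=\frac1t\sum_{s\le t}\pi^s$.

For $\rho,\sigma\in\Pi$, let $G(\rho,\sigma)$ be the sum of the players' gains from deviating separately from $\sigma$ to $\rho$ (Nikaidô & Isoda, 1955). Put $h(\sigma):=h_1(\sigma_1)+h_2(\sigma_2)$. Since the rewards sum to zero,
$$
\begin{aligned}
G(\rho,\sigma)&:=\sum_{i=1,2}\big[\mathcal U_i(\rho_i,\sigma_{-i})-\mathcal U_i(\sigma_i,\sigma_{-i})\big]\\
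&\phantom{:}=u_1(\rho_1,\sigma_2)-u_1(\sigma_1,\rho_2)-h(\rho)+h(\sigma).
\end{aligned} \tag{3}
$$
So $G$ is continuous, convex in its second argument, and antisymmetric. In particular, $G(\sigma,\sigma)=0$. The **gap**
$$
\Gamma(\sigma):=\max_{\rho\in\Pi}G(\rho,\sigma)
$$
is nonnegative, and it vanishes exactly at the Nash equilibria of the regularized game.

### 3.2 Convergence for Policy-Regularized Utilities

Let $b^t$ be the regularized best response to $\bar\pi^t$, that is, the maximizer of $G(\cdot,\bar\pi^t)$. The first step of the proof is that every sequence of profiles satisfies
$$
\Gamma(\bar\pi^T)\le\frac1T\sum_{t=1}^T G(b^t,\pi^t).
$$
The second step is that piKL-Hedge satisfies $\pi^t-b^t\to0$. Indeed, (2) is the formula for $b^t$ up to sampling noise and the extra temperature $\kappa_t$, and both vanish. Since $G$ is zero on the diagonal, the two steps give the following result.

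**Theorem 1** (the gap vanishes). *Let both players follow (2), with any $\eta>0$. Almost surely $\Gamma(\bar\pi^T)\to0$, and every limit point of $(\bar\pi^T)$ is a Nash equilibrium of the regularized game.*

Removing the penalties with (1) gives the main theorem.

**Theorem 2** (Jacob et al., 2022, Theorem 2). *Let both players follow (2), with any $\eta>0$. With probability one, all limit points of $(\bar\pi^T)$ are $\max\{\lambda_1\beta_1,\lambda_2\beta_2\}$-Nash equilibria of the game with rewards $u_1,u_2$.*

The second step also transfers convergence from the averages to the iterates. This recovers, for piKL-Hedge, the last-iterate theorem of Bakhtin et al. (2023).

**Corollary 1** (the iterates converge). *The regularized game has a unique Nash equilibrium $\pi^*$. Almost surely, $\bar\pi^t\to\pi^*$ and $\pi^t\to\pi^*$.*

Finally, the proof uses the learning rate only through $\kappa_t\to0$. Each player may therefore use any history-dependent rate with $t\eta_t\to\infty$. This includes the adaptive rate in the experiments of Jacob et al., for which $\kappa_t=O(1/\sqrt t)$.

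## 4 Related Work

### 4.1 Analyses of KL-Regularized Learning

The closest treatments of the theorem are those of Jacob et al. (2022) and Bakhtin et al. (2023). The latter prove last-iterate convergence separately from their regret bound, by estimating the evolution of the KL divergence from the equilibrium to the iterates. They also write the update in temperature form, as in (2). Sokota et al. (2023) prove linear convergence for a related mirror-descent method, but with exact rather than sampled feedback.

All three analyses use the curvature of the regularizer to control the error of each step, and they obtain rates in return. Our proof replaces those estimates by uniform continuity of $G$. It needs no FTRL bound, no strong-convexity inequality, no tail bound, and no prior knowledge that an equilibrium exists.

### 4.2 Fictitious Play

We view piKL-Hedge as a perturbation of fictitious play (Brown, 1951) in the regularized game. Viossat & Zapechelnyuk (2013) used this viewpoint to shorten convergence proofs for other no-regret dynamics. The gap is a known Lyapunov function for the corresponding continuous-time dynamics (Harris, 1998; Hofbauer & Hopkins, 2005; Hofbauer & Sorin, 2006).

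Almost-sure convergence of smooth and weakened fictitious play follows from such Lyapunov functions through stochastic approximation theory (Hofbauer & Sandholm, 2002; Benaïm et al., 2005; Leslie & Collins, 2006). That theory offers another route to Theorem 1, but requires relating the random process to a differential equation or inclusion. Zhao & Zhu (2021) work in discrete time, using second-order estimates of the gap. For sampled play, they rely on the Hofbauer–Sandholm theorem to stay away from the boundary of the simplex.

The inequality in our first step is the be-the-leader argument (Kalai & Vempala, 2005), applied to $G$. The same telescoping underlies results on fictitious play with infrequent switches (Fudenberg & Levine, 1995; Monderer et al., 1997). We do not claim these ingredients as new. Our contribution is to apply the telescoping to the exact best responses $b^t$, which the algorithm never computes, and to let one limit absorb both the sampling noise and the learning rate. We have not found this proof in the literature.

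## 5 Conclusion

The equilibrium theorem for piKL-Hedge follows from one convexity inequality and the law of large numbers. The same argument covers adaptive learning rates and last-iterate convergence. It is asymptotic, so our finite-time bounds still go through regret. A natural next question is whether it extends to sampled play in extensive-form games.

## A Proofs

This appendix proves Theorems 1 and 2 and Corollary 1.

### A.1 Known results

We use two textbook facts.

**Strong law** (Hall & Heyde, 1980, Chapter 2). If $(X_t)$ is a uniformly bounded martingale difference sequence, then $\frac1T\sum_{t\le T}X_t\to0$ almost surely.

**Softmax formula.** Let $v\in\mathbb R^A$, $c>0$, and let $b\in\Delta(A)$ satisfy $b(a)\propto e^{v(a)/c}$. Expanding the KL divergence gives, for all $p\in\Delta(A)$,
$$
\langle v,p\rangle+cH(p)=c\log\sum_a e^{v(a)/c}-c\,D_{\mathrm{KL}}(p\,\|\,b). \tag{4}
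$$
Thus $b$ is the unique maximizer of the left-hand side. In particular, $G(\cdot,\sigma)$ has the unique maximizer $B(\sigma)$ given by
$$
B_i(\sigma)(a)\propto\exp\left\{\frac{u_i(a,\sigma_{-i})+\lambda_i\log\tau_i(a)}{\lambda_i}\right\}. \tag{5}
$$
We write $b^t:=B(\bar\pi^t)$.

### A.2 Bounding the gap of the average profile

**Lemma 1.** *Every sequence $\pi^1,\pi^2,\ldots$ in $\Pi$ satisfies $T\,\Gamma(\bar\pi^T)\le\sum_{t=1}^TG(b^t,\pi^t)$ for all $T\ge1$.*

*Proof.* For $T=1$ this is an equality. For $t\ge2$, convexity of $G(b^t,\cdot)$ and the definition of $\Gamma$ give
$$
\begin{aligned}
t\,\Gamma(\bar\pi^t)=t\,G(b^t,\bar\pi^t)
&\le(t-1)\,G(b^t,\bar\pi^{t-1})+G(b^t,\pi^t)\\
&\le(t-1)\,\Gamma(\bar\pi^{t-1})+G(b^t,\pi^t).
\end{aligned}
$$
The claim follows by induction. ∎

### A.3 Tracking the best response

**Lemma 2.** *Under (2), almost surely $\pi^t-b^t\to0$.*

*Proof.* Fix $i$ and $a\in A_i$. Given the past, $a_{-i}^s$ has distribution $\pi_{-i}^s$. So the bracketed terms below are bounded martingale differences, and almost surely
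$$
Q_i^t(a)-u_i(a,\bar\pi_{-i}^t)
=\frac1t\sum_{s\le t}\big[u_i(a,a_{-i}^s)-u_i(a,\pi_{-i}^s)\big]-\frac{u_i(a,a_{-i}^t)}t\;\longrightarrow\;0. \tag{6}
$$
Compare the exponent in (2) with the exponent in (5) at $\sigma=\bar\pi^t$. The numerators are bounded and differ by $o(1)$, and both denominators tend to $\lambda_i>0$. Hence the exponents differ by $o(1)$ for each of the finitely many actions. It follows that $\pi_i^t(a)/b_i^t(a)\to1$. ∎

### A.4 Completing the analysis

*Proof of Theorem 1.* The function $G$ is uniformly continuous on the compact set $\Pi\times\Pi$ and vanishes on the diagonal. By Lemma 2, almost surely $G(b^t,\pi^t)\to0$. The averages of this sequence also tend to zero, so Lemma 1 gives $\Gamma(\bar\pi^T)\to0$. If $\sigma$ is a limit point of $(\bar\pi^T)$, passing to the limit in $G(\rho,\bar\pi^T)\le\Gamma(\bar\pi^T)$ gives $G(\rho,\sigma)\le0$ for all $\rho$. Thus $\Gamma(\sigma)=0$. ∎

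*Proof of Theorem 2.* On the same event, every limit point $\sigma$ satisfies $\mathcal U_i(p,\sigma_{-i})\le\mathcal U_i(\sigma_i,\sigma_{-i})$ for all $i$ and $p\in\Delta(A_i)$. By (1),
$$
u_i(p,\sigma_{-i})-u_i(\sigma_i,\sigma_{-i})\le h_i(p)-h_i(\sigma_i)\le\lambda_i\beta_i. \qquad ∎
$$

*Proof of Corollary 1.* An equilibrium exists by Theorem 1 and compactness. If $\sigma$ and $\sigma'$ are equilibria, then
$$
G(\sigma',\sigma)=-G(\sigma,\sigma')\ge0=\Gamma(\sigma).
$$
So both $\sigma'$ and $\sigma$ maximize $G(\cdot,\sigma)$, and they are equal. Hence almost surely $(\bar\pi^t)$ has the single limit point $\pi^*$ and converges to it. By continuity of (5), $b^t\to B(\pi^*)=\pi^*$. Lemma 2 then gives $\pi^t\to\pi^*$. ∎

**Remark 1.** The appendix of Jacob et al. indexes the update slightly differently from their Algorithm 1. For $t\ge2$, it replaces $Q_i^t$ by $\frac t{t-1}Q_i^t$ and $\kappa_t$ by $\kappa_{t-1}$. Both changes are $o(1)$, so the proof covers either convention.

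## B Zero Regularization Weights

Jacob et al. allow $\lambda_i=0$ in their definitions, but their regret bound divides by $\lambda_i$. In that case best responses can be discontinuous, and Lemma 2 is unavailable. We handle it by applying the classical argument for continuous-time fictitious play (Harris, 1998; Hofbauer & Sorin, 2006) to a scaling limit.

**Proposition 1.** *Theorems 1 and 2 hold for all $\lambda_1,\lambda_2\ge0$.*

*Proof.* It suffices to show that $\Gamma(\bar\pi^T)\to0$ whenever (6) holds. Neither (6) nor the deductions about limit points in A.4 use $\lambda_i>0$.

By (4), $\pi_i^t$ maximizes $\langle Q_i^t,p\rangle-h_i(p)+\kappa_tH(p)$. This objective differs from $\mathcal U_i(p,\bar\pi_{-i}^t)$ by $o(1)$, uniformly in $p$. Therefore
$$
\varepsilon_t:=\Gamma(\bar\pi^t)-G(\pi^t,\bar\pi^t)\to0.
$$

Put $x(\sigma):=(\sigma_1,\sigma_2,h(\sigma),1)$. By (3), $G(\rho,\sigma)=\omega(x(\rho),x(\sigma))$ for an antisymmetric bilinear form $\omega$. Let $K$ be the compact convex hull of $x(\Pi)$. The function $m(y):=\max_{z\in K}\omega(z,y)$ is Lipschitz and positively homogeneous. For $S_t:=\sum_{s\le t}x(\pi^s)$,
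$$
\omega(x(\rho),S_t)=t\,G(\rho,\bar\pi^t)+\Big[\sum_{s\le t}h(\pi^s)-t\,h(\bar\pi^t)\Big].
$$
The bracket is nonnegative and independent of $\rho$, so
$$
t\,\Gamma(\bar\pi^t)\le m(S_t),\qquad m(S_t)-\omega(x(\pi^t),S_t)=t\varepsilon_t. \tag{7}
$$

For $r\in(0,1]$, let $v_T(r):=x(\pi^{\lceil rT\rceil})$ and $y_T(r):=\int_0^rv_T=S_{\lceil rT\rceil}/T+O(1/T)$. By (7), uniformly in $r$,
$$
0\le m(y_T(r))-\omega(v_T(r),y_T(r))\le\max_{t\le T}\frac{t\varepsilon_t}T+O(1/T)\to0. \tag{8}
$$
Every subsequence has a further subsequence along which $v_T$ converges weakly in $L^2$ to some $v$. Since $K$ is closed and convex, $v\in K$ almost everywhere. The $y_T$ share a Lipschitz constant and converge pointwise, hence uniformly, to $y(r):=\int_0^rv$. Integrating (8) and passing to the limit gives $\int_0^1[m(y)-\omega(v,y)]=0$. The integrand is nonnegative, so it vanishes almost everywhere.

For almost every $r$, the nonnegative Lipschitz function $s\mapsto m(y(s))-\omega(v(r),y(s))$ therefore vanishes at $s=r$. Also, for almost every $r$, $y'(r)=v(r)$ and $m\circ y$ is differentiable at $r$. Differentiating at this minimum gives
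$$
(m\circ y)'(r)=\omega(v(r),v(r))=0.
$$
Since $m\circ y$ is Lipschitz, $m(y(1))=m(0)=0$. The original subsequence was arbitrary, so $m(S_T)/T=m(y_T(1))\to0$. The first part of (7) completes the proof. ∎

## C Finite-Time Guarantees

For completeness, we derive the remaining guarantees of Jacob et al. None is used above, and we claim no new technique here. Proposition 2 is the standard analysis of regularized dual averaging (Xiao, 2010; McMahan, 2017). Corollary 2 and Proposition 3 follow the reasoning of Jacob et al.

We use two further inequalities (see Cesa-Bianchi & Lugosi, 2006):

- **Pinsker.** $D_{\mathrm{KL}}(p\,\|\,q)\ge\frac12\|p-q\|_1^2$.
- **Azuma–Hoeffding.** Martingale differences with $|X_t|\le c$ satisfy $\sum_{t\le T}X_t\le c\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

Let $\lambda_i>0$ and $D_i\ge\max u_i-\min u_i$. Put $\mathcal U_i^t(p):=\mathcal U_i(p,a_{-i}^t)$, and define the regret
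$$
R_i^T:=\max_{p\in\Delta(A_i)}\sum_{t\le T}\big[\mathcal U_i^t(p)-\mathcal U_i^t(\pi_i^t)\big].
$$

**Proposition 2.** *In any finite multiplayer game, for any $\eta>0$ and any actions of the opponents, a player following (2) has*
$$
R_i^T\le\frac{\log|A_i|}\eta+\frac{D_i^2\,(1+\log T)}{8\lambda_i}.
$$

*Proof.* Let $F_t:=H/\eta+\sum_{s\le t}\mathcal U_i^s$. By (2) and (4),
$$
F_t(p)=u_i(p,a_{-i}^t)-t(\lambda_i+\kappa_t)\,D_{\mathrm{KL}}(p\,\|\,\pi_i^t)+\text{const}.
$$
With $d:=\|p-\pi_i^t\|_1$, Pinsker's inequality gives
$$
F_t(p)-F_t(\pi_i^t)\le\frac{D_id}2-\frac{t\lambda_id^2}2\le\frac{D_i^2}{8t\lambda_i}.
$$
Hence $\max F_t\le\max F_{t-1}+\mathcal U_i^t(\pi_i^t)+D_i^2/(8t\lambda_i)$. Sum over $t$, and use $\max F_0=\log|A_i|/\eta$ and $H\ge0$. ∎

This implies Proposition 1 of Jacob et al. Their condition on $\eta$ forces $D_i\le1/(2\eta)$, so our coefficient of $1+\log T$ is at most $D_i/(16\lambda_i\eta)$. Theirs is at least $3eD_i/(\lambda_i\eta)$.

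**Corollary 2** (Jacob et al., 2022, Theorem 1). *In the same setting,*
$$
D_{\mathrm{KL}}(\bar\pi_i^T\,\|\,\tau_i)\le\frac1{\lambda_i}\left(\frac{R_i^T}T+D_i\right),
\qquad\text{and so}\qquad
\limsup_{T\to\infty}D_{\mathrm{KL}}(\bar\pi_i^T\,\|\,\tau_i)\le\frac{D_i}{\lambda_i}.
$$

*Proof.* Taking $p=\tau_i$ and using convexity gives
$$
R_i^T\ge-TD_i+\sum_{t\le T}h_i(\pi_i^t)\ge-TD_i+T\,h_i(\bar\pi_i^T).
$$
Rearrange, and apply Proposition 2 for the limit. ∎

The original statement writes the last conclusion as convergence to $D_i/\lambda_i$. It must be read as an upper bound, since $D_i$ can be increased without changing the algorithm.

**Proposition 3** (Jacob et al., 2022, Proposition 2). *In the setting of Section 3, let $D:=\max_iD_i$, $n:=\max_i|A_i|$ and $\delta\in(0,1)$. For each $T$, with probability at least $1-\delta$,*
$$
\Gamma(\bar\pi^T)\le\frac{R_1^T+R_2^T}T+D\sqrt{\frac{32}T\log\frac{2n}\delta}.
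$$

*Proof.* For each $i$ and $a\in A_i$, the variables
$$
w_i^t(a):=\big[u_i(a,\pi_{-i}^t)-u_i(\pi_i^t,\pi_{-i}^t)\big]-\big[u_i(a,a_{-i}^t)-u_i(\pi_i^t,a_{-i}^t)\big]
$$
are martingale differences bounded by $2D$. For every $\rho\in\Pi$, convexity and (3) give
$$
\begin{aligned}
T\,G(\rho,\bar\pi^T)\le\sum_{t\le T}G(\rho,\pi^t)
&=\sum_i\sum_{t\le T}\big[\mathcal U_i^t(\rho_i)-\mathcal U_i^t(\pi_i^t)+\langle w_i^t,\rho_i\rangle\big]\\
&\le\sum_i\Big[R_i^T+\max_a\sum_{t\le T}w_i^t(a)\Big].
\end{aligned}
$$
Apply Azuma–Hoeffding with a union bound over the at most $2n$ pairs $(i,a)$. With probability at least $1-\delta$, both maxima are at most $D\sqrt{8T\log(2n/\delta)}$. Maximize over $\rho$ and divide by $T$. ∎
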